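# Undecidability of the convergence rate of the successive centralized circumcentered-reflection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the sets and the starting point allow one to decide how the successive centralized circumcentered-reflection method will converge. We construct a fixed family of halfspaces and a fixed family of balls in $\mathbb R^7$, with rational data and a Slater point, on which the method with the most violated constraint control simulates a universal computer. Finite termination and superlinear convergence are therefore undecidable. We also characterize the asymptotic rates attained on rational linear inequalities: they are the numbers in $[0,1)$ that are upper limits of computable sequences of rationals. Termination is also undecidable for the cyclic control, for cyclic projections and for the classical relaxation method.

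## 1 Introduction

Given convex functions $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$, consider the convex feasibility problem

$$\text{find } x\in C:=\bigcap_{i=1}^m C_i,\qquad C_i:=\{x\mid f_i(x)\le 0\},$$

where $C\neq\emptyset$. A *Slater point* is a point at which all the $f_i$ are negative.

Let $P_A$ be the projection onto a closed convex set $A$, and let $R_A=2P_A-\mathrm{Id}$. The centralized circumcentered-reflection operator of Behling, Bello-Cruz, Iusem and Santos [4] is

$$T_{A,B}(z)=\operatorname{circ}(y,R_Ay,R_By),\qquad y=\tfrac12(P_AP_Bz+P_BP_AP_Bz).$$

Here $\operatorname{circ}$ denotes the point of the affine hull that is equidistant from the three given points. Behling, Bello-Cruz, Iusem, Liu and Santos [2] extended the method to $m$ sets. Their *successive* method (s-cCRM) is

$$z^{k+1}=T_{C_{r(k)},C_{\ell(k)}}(z^k).$$

We consider three of their control sequences, with ties broken by the smallest index.

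- **Algorithm 1** (cyclic): $\ell(k)$ runs through $1,\dots,m$ periodically, and $r(k)=\ell(k+1)$.
- **Algorithm 2** (most violated constraint, distance version): $\ell(k)$ maximizes $\operatorname{dist}(z^k,C_i)$, and $r(k)$ maximizes $\operatorname{dist}(P_{C_{\ell(k)}}z^k,C_i)$.
- **Algorithm 3** (function value version): the same, with $f_i$ in place of $\operatorname{dist}(\cdot,C_i)$.

Each sequence converges to some $\bar z\in C$ [2]. Its *rate* is

$$\rho=\limsup_{k\to\infty}\|z^k-\bar z\|^{1/k}.$$

The sequence *terminates* if some $z^k$ lies in $C$. As in [2], termination counts as a case of superlinear convergence. A superlinear sequence has rate $0$.

For two sets with smooth boundaries and a Slater point, convergence is superlinear [4], and further smoothness makes it quadratic [5]. For $m$ sets, Algorithms 2 and 3 converge linearly under an error bound [2]. Superlinear convergence is also asserted in [2], but that assertion needs correction (Remark 4.2). Termination can be forced by perturbing the constraints [3, 9]. For the relaxation method of Agmon, Motzkin and Schoenberg [1, 15], which projects onto the farthest halfspace, sufficient conditions for termination were given by Goffin [8].

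It is natural to look for an exact criterion that tells which runs of s-cCRM are superlinear, and for a formula for the rate of the others. We show that neither can be computable.

1. For one fixed family of halfspaces, or of balls, in $\mathbb R^7$, it is undecidable whether Algorithm 2 or 3 converges superlinearly from a given rational point. The behavior that proves this holds on whole balls of starting points (Theorem 4.1).
2. The rates of Algorithms 2 and 3 on rational linear inequalities are exactly the $\Pi_2$ numbers in $[0,1)$, a class that contains noncomputable numbers (Theorem 4.6).
3. Termination of Algorithm 1 is undecidable as well (Theorem 4.7).

The closest result on control sequences that we know is due to Borodin and Kopecká [6, Thm. 5]. They found three subspaces of $\mathbb R^4$ for which the farthest-set control never becomes periodic. Fejér monotone sequences without a computable modulus of convergence appear in [12, 16]. There the operator encodes an infinite enumeration, whereas here the data are finitely many rationals and convergence is linear. Online gradient descent is known to encode polynomial-space computations [7].

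Storing a counter as a power of a fixed number is a standard device in the simulation of machines by piecewise affine maps; see [13, 17]. The form of Theorem 4.6 is modeled on the Hochman–Meyerovitch characterization of entropies [10]. The main work here is to carry out a simulation by orthogonal projections in an order that the algorithm chooses for itself.

Section 2 collects preliminaries. Section 3 constructs the simulation, and Section 4 derives the three results. Section 5 lists some open questions.

## 2 Preliminaries

For closed convex sets with $A\cap B\ne\emptyset$, the operator $T_{A,B}$ is well defined and satisfies

$$\|T_{A,B}(z)-s\|\le\|P_AP_Bz-s\|\qquad\text{for all } s\in A\cap B. \tag{2.1}$$

See [4, Lems. 2.2 and 2.5] and the proof of [2, Lem. 3.10]. In particular, $T_{A,B}(z)=P_AP_Bz$ whenever this point lies in $A\cap B$. Also, $\|z^k-s\|$ is nonincreasing for every $s\in C$.

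For a nonzero vector $a_i$, write $H_i=\{x\mid\langle a_i,x\rangle\le0\}$. A convex function $f_i$ *has normal* $a_i$ if it is $\mathcal C^2$ near $0$, $f_i(0)=0$ and $\nabla f_i(0)=a_i$. The function $\langle a_i,x\rangle$ gives the halfspace $H_i$, and $\langle a_i,x\rangle+\|x\|^2$ gives a ball.

**Lemma 2.1 (Linearization of an iteration).** *Suppose that each $f_i$ has normal $a_i$. As $z\to0$:*

*(i) $P_{C_i}z=P_{H_i}z+O(\|z\|^2)$;*

*(ii) if $a_\ell\perp a_r$, then $T_{C_r,C_\ell}(z)=P_{H_r}P_{H_\ell}z+O(\|z\|^2)$. For halfspaces the error term vanishes.*

*Proof.* (i) Since $C_i\subset H_i$, we may assume $z\notin C_i$. Put $y=P_{C_i}z$. Then $\|y\|\le\|z\|$, $f_i(y)=0$, and $z-y=t\nabla f_i(y)$ with $0\le t=O(\|z\|)$. Hence $\langle a_i,y\rangle=O(\|z\|^2)$, so the projection $y'$ of $y$ onto $a_i^\perp$ is $y+O(\|z\|^2)$. It follows that $z=y'+ta_i+O(\|z\|^2)$. Now use $P_{H_i}(y'+ta_i)=y'$ and nonexpansiveness.

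(ii) By orthogonality, $y=P_{H_r}P_{H_\ell}z$ lies in $H_\ell\cap H_r$. This settles the case of halfspaces. In general, Taylor's formula shows that $s=y-\Gamma\|z\|^2(a_\ell+a_r)$ lies in $C_\ell\cap C_r$ for a large constant $\Gamma$ and all small $z$. By (i), $\|P_{C_r}P_{C_\ell}z-s\|=O(\|z\|^2)$. Apply (2.1). ∎

**Definition 2.2 (Counter machine).** A counter machine has counters $N=(N_1,\dots,N_d)$ with nonnegative integer values, and finitely many instructions. One instruction, $h$, halts. Each of the others is of one of three kinds:

- an *increment* adds $1$ to some $N_j$ and passes to a specified instruction;
- a *test* of $N_j$ passes to one specified instruction if $N_j=0$, and otherwise subtracts $1$ from $N_j$ and passes to another;
- a *pause* passes to a specified instruction and changes nothing.

These transitions are called *arcs*, so a test has a *zero arc* and a *decrement arc*. A *configuration* is a pair $(q,N)$, where $q$ is an instruction. On input $I$, the machine starts at a fixed instruction $q_0$ with $N=(I,0,\dots,0)$.

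**Lemma 2.3 (Universality [14, Chs. 11 and 14]).** *Counter machines without pauses compute all computable functions. There is such a machine $\mathcal U$, with two counters, whose set $\mathcal H$ of halting inputs is undecidable.*

A real number is a *$\Pi_2$ number* if it is the upper limit of a computable sequence of rationals [18]. Every computable number is $\Pi_2$, and so is the noncomputable number $\sum_{I\in\mathcal H}4^{-I-1}$.

## 3 Simulation of counter machines by s-cCRM

Fix a machine with an even number $d\ge2$ of counters, and put

$$p=d+2,\qquad n=2d+3.$$

Split the coordinates as $\mathbb R^n=E\oplus F$, where $E=\mathbb R^{d+3}$ and $F=\mathbb R^d$. Let $e_1,\dots,e_d$ be the standard basis of $F$.

The direction of the iterate in $E$ will record the instruction, and a small component in $F$ will record the counters. One machine step will consist of four projections onto subspaces. Each of these is carried out by $p$ halfspaces with mutually orthogonal normals.

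### 3.1 Prescribing the control sequence

Assign to each instruction $q$ a rational unit vector $v_q$ in the plane of the first two coordinates of $E$. Assign to each arc $\alpha$ a rational unit vector $v_\alpha$ in the plane of the next two. Choose all these vectors pairwise nonparallel.

An arc $\alpha$ from $q$ to $q'$ consists of two *links*, $(v_q,v_\alpha)$ and $(v_\alpha,v_{q'})$. For each link $(v,v')$, choose a rational orthonormal basis $w_0,\dots,w_d$ of $E\cap\{v,v'\}^\perp$. One is obtained by turning $v$ and $v'$ through a right angle in their planes and adding the remaining coordinate vectors. After rational plane rotations of these bases, we may assume that all the vectors $v_q$, $v_\alpha$, $w_0$ are pairwise nonparallel.

Choose a unit vector $u\perp v_h$ with $\langle u,e_j\rangle>0$ for all $j$, and orthogonal to none of the other vectors $v_q,v_\alpha,w_0$. This is possible because only finitely many proper subspaces of $v_h^\perp$ must be avoided. Change the signs of those other vectors so that their inner products with $u$ are positive.

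Each link $(v,v')$ has two *stages*, and each stage has an orthonormal *frame* $b_1,\dots,b_p$:

- in the first stage, $b_1=v$, and $b_2,\dots,b_p$ is a basis of $\mathbb Rv'\oplus F$;
- in the second stage, $b_1=w_0$, and $b_2,\dots,b_p$ is a basis of $\operatorname{span}\{v,w_1,\dots,w_d\}$.

We choose the frames with the following properties.

**(F1)** The frame vectors and $v_h$ are pairwise nonparallel, except that the two stages leaving a test $q$ share $b_1=v_q$.

**(F2)** Every frame vector has positive inner product with $u$.

**(F3)** For a test of $N_j$, let the superscripts $0$ and $+$ mark the initial stages of its zero arc and decrement arc. Then

$$|\langle b_2^+-b_2^0,\xi\rangle-\xi_j|\le\tfrac18\qquad\text{for all }\xi\in[0,1]^d\subset F.$$

To obtain them, treat the stages one at a time. The space from which $b_2,\dots,b_p$ are taken has dimension at least three. It is not contained in $u^\perp$, because it contains either $e_1$ or a vector $v\neq v_h$. A generic orthonormal basis of it therefore avoids $u^\perp$ and any given finite set of lines. This gives (F1), and changes of sign give (F2). For (F3), take $b_2^+$ close to $e_j$ and $b_2^0$ close to the vector $v'$ of its link. Neither then needs a change of sign.

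Next we tilt each frame. For a small rational $\eta>0$, put

$$\delta=\eta^p,\qquad g=\sum_{i=2}^p\eta^{i-1}b_i,\qquad \kappa=\kappa(\eta)=(1+\|g\|^2)^{-1/2}.$$

Consider the rotation in the plane of $b_1$ and $g$ that takes $\kappa(b_1+g)$ to $b_1$. Let $a_1,\dots,a_p$ be the images of $b_1,\dots,b_p$. They are orthonormal, span the same space as the frame, and satisfy

$$a_i=b_i+O(\eta),\qquad a_1=\kappa(b_1-g),\qquad b_1=\kappa\sum_{i=1}^p\eta^{i-1}a_i. \tag{3.1}$$

In the initial stage of each zero arc, use $\eta+\frac34\delta$ instead of $\eta$ in $g$ and $\kappa$. The *provisional normals* are the vectors $a_i$ of all stages, together with $a_h=(v_h+\eta u)/\sqrt{1+\eta^2}$.

**Definition 3.1 (Dominance).** In a finite family of normals, $a$ is *dominant* at $x$ if

$$\langle a,x\rangle>0.9\|x\|\quad\text{and}\quad\langle a,x\rangle>\langle a',x\rangle\ \text{ for every other member }a',$$

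and the same holds after all members are normalized. A point *follows* a list of normals if the first is dominant at that point, the second is dominant at its projection onto the halfspace of the first, and so on.

Both conditions are open in the point and the normals jointly. They are also invariant under positive scaling of the point.

For an arc $\alpha$ leaving $q$, let $X_\alpha$ be the set of points $v_q+\delta\xi$ with $\xi\in[0,1]^d$. If $q$ tests $N_j$, require in addition $\xi_j=1$ on the zero arc and $\xi_j\le\frac12$ on the decrement arc. Put $X_h=v_h+\delta[0,1]^d$.

The *entry set* of the initial stage of $\alpha$ is $X_\alpha$. The entry set of any other stage is the closed ball of radius $4d\delta$ about its vector $b_1$.

**Lemma 3.2 (Selection of constraints).** *For all small $\eta$, the provisional normals have the following properties.*

*(i) Each has positive inner product with $u$.*

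*(ii) Every point of the entry set of a stage follows the list $a_1,\dots,a_p$ of that stage.*

*(iii) At every $x\in X_h$ the normal $a_h$ is dominant, and $P_{H_h}x$ has negative inner product with every other normal.*

*Proof.* Item (i) follows from (F2), (3.1) and the definition of $a_h$.

For (ii), let $x$ lie in the entry set, so that $x=b_1+O(\delta)$. By (3.1), removing its components along $a_1,\dots,a_{i-1}$ leaves

$$\eta^{i-1}\big(b_i+O(\eta)\big),\qquad 1\le i\le p.$$

By (F1), $a_i$ is dominant at this point, except possibly for the comparison between $a_1^0$ and $a_1^+$ at a test. There $x=v_q+\delta\xi$. Since $\kappa'(\eta)=-\eta+O(\eta^3)$, the middle identity in (3.1) gives

$$\langle a_1^0-a_1^+,x\rangle=\delta\eta\Big(\langle b_2^+-b_2^0,\xi\rangle-\tfrac34+O(\eta)\Big).$$

By (F3), this is positive if $\xi_j=1$ and negative if $\xi_j\le\frac12$.

For (iii), dominance follows from (F1). Moreover, $P_{H_h}x=\eta(-u+O(\eta))$, so (F2) gives the remaining claim. ∎

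Fix such an $\eta$, with $d\delta\le\frac12$. By compactness, the conclusions of Lemma 3.2 hold for every family of normals close enough to the provisional one.

### 3.2 Exact updates of the counters

For an integer $\nu\ge2$, let

$$\sigma_\nu=\frac{2\nu}{\nu^2-1},\qquad \tau_\nu=\frac{2\nu}{\nu^2+1},\qquad \mu_\nu=\frac{\sigma_\nu^2}{1+2\sigma_\nu^2}=\frac{\tau_\nu^2}{1+\tau_\nu^2}.$$

The last equality holds because $\tau_\nu^{-2}-\sigma_\nu^{-2}=1$. The sequence $\mu_\nu$ is strictly decreasing, and $\mu_\nu\sim4/\nu^2$.

Given a link $(v,v')$ and integers $\nu_0,\dots,\nu_d$, let $W$ be the span of the orthogonal vectors

$$y_0=w_0+\sigma_{\nu_0}(v+v'),\qquad y_j=w_j+\tau_{\nu_j}e_j\quad(1\le j\le d).$$

Write $V(v')=\mathbb Rv'\oplus F$. We call $W$ and $V(v')$ the *targets* of the two stages of the link. Direct computation gives

$$P_Wv=\frac{\sigma_{\nu_0}}{1+2\sigma_{\nu_0}^2}\,y_0,\qquad P_We_j=\frac{\tau_{\nu_j}}{1+\tau_{\nu_j}^2}\,y_j, \tag{3.2}$$

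and hence

$$P_{V(v')}P_Wv=\mu_{\nu_0}v',\qquad P_{V(v')}P_We_j=\mu_{\nu_j}e_j. \tag{3.3}$$

We choose all the integers in terms of one large parameter $\nu$:

- on a zero arc, they all equal $\nu$ on the first link and $2\nu$ on the second;
- on an increment of $N_j$, the same, except that $\nu_j=2\nu$ on the first link;
- on a decrement of $N_j$, the same, except that $\nu_j=\nu$ on the second link;
- on a pause, they all equal $\nu^3$ on both links.

Put $\theta=\mu_{2\nu}/\mu_\nu$, $c_0=\mu_\nu\mu_{2\nu}$ and $c_1=\mu_{\nu^3}^2$. For large $\nu$,

$$\theta\le\tfrac12,\qquad c_0\le\theta/2,\qquad c_1\le c_0^2. \tag{3.4}$$

Let $c_\alpha=c_1$ if $\alpha$ is a pause, and $c_\alpha=c_0$ otherwise. Let $L_\alpha$ be the composition, in order, of the projections onto the four targets of $\alpha$. If $\alpha$ goes from $q$ to $q'$ and adds the vector $\Delta_\alpha$ to the counters, then (3.3) yields

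$$L_\alpha v_q=c_\alpha v_{q'},\qquad L_\alpha e_j=c_\alpha\theta^{\Delta_{\alpha,j}}e_j. \tag{3.5}$$

The *code* of a configuration is the rational point

$$x(q,N)=v_q+\delta\sum_{j=1}^d\theta^{N_j}e_j.$$

Its norm lies in $[1,\frac32]$. If the machine takes the arc $\alpha$ from $(q,N)$ to $(q',N')$, then $x(q,N)\in X_\alpha$ and $L_\alpha x(q,N)=c_\alpha x(q',N')$.

**Lemma 3.3 (One machine step).** *For every large $\nu$, there are $\varepsilon\in(0,\frac12]$ and rational normals, indexed like the provisional ones, with the following properties. Here $U_\alpha$ and $U_h$ denote the closed $\varepsilon$-neighborhoods of $X_\alpha$ and $X_h$.*

*(i) Each normal has norm at most $2$ and positive inner product with $u$. The normals of each stage are mutually orthogonal.*

*(ii) Every $x\in U_\alpha$ follows the $4p$ normals of $\alpha$, and the corresponding projections take it to $L_\alpha x$.*

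*(iii) The conclusion of Lemma 3.2(iii) holds on $U_h$.*

*Proof.* The frame of a second stage spans $V(v')^\perp$. The frame of a first stage spans $\{w_0,\dots,w_d\}^\perp$, which is the limit of $W^\perp$ as $\nu\to\infty$.

For each stage, approximate its provisional normals by rational vectors and project these onto the orthogonal complement of its target. Then apply the Gram–Schmidt process without normalization. The target is a rational subspace, so the result is a rational orthogonal basis of its complement. This basis is as close as we wish to the provisional normals when $\nu$ is large. Replace $a_h$ by a close rational vector too. Then (i) and the conclusions of Lemma 3.2 hold.

A point that follows a stage is taken to its projection onto the target of that stage. For $\xi\in[0,1]^d$, (3.2) shows that $P_W(v+\delta\xi)$ is a positive multiple of

$$y_0+\delta\sum_{j=1}^d\beta_j\xi_jy_j,$$

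where each $\beta_j$ tends to $\frac12$, $1$ or $2$ as $\nu\to\infty$. For large $\nu$, this point is within $4d\delta$ of $w_0$. Also, the first link of $\alpha$ takes a point of $X_\alpha$ to a positive multiple of $v_\alpha+\delta\xi'$ with $\xi'\in[0,1]^d$.

Up to scaling, a point of $X_\alpha$ therefore passes through the entry sets of all four stages, and so follows the whole list. Openness and compactness provide $\varepsilon$. ∎

### 3.3 The simulation for smooth sets

Enumerate the normals of Lemma 3.3 as $a_1,\dots,a_m$. If each $f_i$ has normal $a_i$, then $-su$ is a Slater point for small $s>0$.

Curvature introduces errors, which later decrements amplify. We show that the errors decay fast enough to leave the simulation intact.

**Theorem 3.4 (Simulation by Algorithms 2 and 3).** *Suppose that each $f_i$ has normal $a_i$. There is a rational $\lambda_*>0$ with the following property. Let $(q_t,N^t)$ and $\alpha_t$ be the configurations and arcs of the machine on input $I$, and put*

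$$\lambda_0=\lambda_*\theta^I,\qquad\lambda_{t+1}=c_{\alpha_t}\lambda_t,\qquad x_t=\lambda_t\,x(q_t,N^t).$$

*If $\|z^0-x_0\|\le\lambda_0^2$, then Algorithms 2 and 3 satisfy*

$$\|z^{2pt}-x_t\|\le\varepsilon\lambda_t \tag{3.6}$$

*for every time $t$ of the run. They terminate if and only if the machine halts.*

*Proof.* On the compact sets $U_\alpha$ and $U_h$, the strict inequalities of Lemma 3.3 have a uniform margin. On $\lambda U_\alpha$ and $\lambda U_h$, that margin is proportional to $\lambda$. By Taylor's formula and Lemma 2.1, passing from the $H_i$ to the $C_i$ changes function values, distances and projections by $O(\lambda^2)$. Since $p$ is even, each iteration uses two normals of the same stage, so Lemma 2.1(ii) applies.

Consequently there are $\bar\lambda>0$ and $\Gamma\ge1$ such that, for $0<\lambda\le\bar\lambda$:

- from $z\in\lambda U_\alpha$, both algorithms select the normals of $\alpha$ in order, each constraint being violated when selected, and after $2p$ iterations they are within $\Gamma\lambda^2$ of $L_\alpha z$;
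- from $z\in\lambda U_h$, both select $C_h$ first, and $P_{C_h}z\in C$, so they terminate by (2.1).

It remains to prove (3.6), which we do by induction on $t$. Put $\omega_0=z^0-x_0$ and $\omega_{s+1}=z^{2p(s+1)}-L_{\alpha_s}z^{2ps}$. If $\lambda_*\le\bar\lambda$ and (3.6) holds at all times before $t$, then

$$\|\omega_s\|\le\Gamma c_1^{-2}\lambda_s^2\quad(s\le t),\qquad z^{2pt}-x_t=\sum_{s=0}^tL_{\alpha_{t-1}}\cdots L_{\alpha_s}\omega_s.$$

For $s<t$, the map $L_{\alpha_s}$ has norm at most $1$ and range in $V(v_{q_{s+1}})$. By (3.5), the remaining product is diagonal on that subspace with respect to orthonormal bases. Its entries are $\lambda_t/\lambda_{s+1}$ and $(\lambda_t/\lambda_{s+1})\theta^{N_j^t-N_j^{s+1}}$. Since $N^t_j\ge0$ and $N_j^{s+1}\le I+s+1$,

$$\|L_{\alpha_{t-1}}\cdots L_{\alpha_s}\|\le\frac{\lambda_t}{c_1\lambda_s}\,\theta^{-I-s-1}.$$

This bound also holds for the empty product, $s=t$. By (3.4), $\lambda_s\le\lambda_0(\theta/2)^s$, and therefore

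$$\|z^{2pt}-x_t\|\le\frac{\Gamma\lambda_t}{c_1^3\,\theta^{I+1}}\sum_{s=0}^t\lambda_s\theta^{-s}\le\frac{2\Gamma\lambda_*}{c_1^3\,\theta}\,\lambda_t.$$

Choosing $\lambda_*\le\min\{\bar\lambda,\ \varepsilon c_1^3\theta/(2\Gamma)\}$ closes the induction, including the case $t=0$. ∎

## 4 Undecidability and attainable convergence rates

### 4.1 Termination and superlinear convergence of Algorithms 2 and 3

**Theorem 4.1 (Undecidability in dimension seven).** *There are vectors $a_1,\dots,a_m\in\mathbb Q^7$ and a number $\rho_0\in(0,1)$ with the following property. Let each $f_i$ have normal $a_i$; for instance, let the $C_i$ be the corresponding halfspaces or balls. Then there is a Slater point. There is also a computable sequence of balls $B_I$, with rational centers and positive rational radii, such that from every $z^0\in B_I$ Algorithms 2 and 3*

*(i) terminate if $I\in\mathcal H$;*

*(ii) converge to $0$ with rate exactly $\rho_0$ if $I\notin\mathcal H$.*

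*Hence, for these fixed sets, termination and superlinear convergence from a given rational point are both undecidable. No computable function of the starting point bounds the length of all terminating runs.*

*Proof.* Apply Theorem 3.4 to $\mathcal U$, for which $d=2$, $p=4$ and $n=7$. Let $B_I$ have center $x_0$ and radius $\lambda_0^2$. This gives (i).

If the machine does not halt, then $\lambda_t=\lambda_0c_0^t$, and (3.6) gives $\frac12\lambda_t\le\|z^{8t}\|\le2\lambda_t$. Since $0\in C$, the norms $\|z^k\|$ are nonincreasing. Thus (ii) holds with $\rho_0=c_0^{1/8}$.

A decision procedure for either property would decide $\mathcal H$. So would a computable bound on terminating runs, because it would bound the halting time of $\mathcal U$. ∎

On these halfspaces, one iteration of s-cCRM is two steps of the relaxation method. *Termination of the relaxation method, with exact projections, is therefore undecidable on a fixed full-dimensional polyhedral cone in $\mathbb R^7$.* More generally, the proof covers every pair operator that satisfies (2.1).

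**Remark 4.2.** Theorems 4.21 and 4.23 of [2], which are also used in [9], assert superlinear convergence for smooth boundaries when $C$ has interior points and an error bound holds. These hypotheses are met in Theorem 4.1(ii), so the assertions fail as stated. At the end of the proof of [2, Lem. 4.19], the error bound is applied at $z^{k+1}$ with the set $C_{\ell(k)}$, although the farthest set from that point is $C_{\ell(k+1)}$. The two-set theorem of [4] and the linear convergence theorems of [2] are unaffected. By Theorem 4.1, no decidable replacement hypothesis on the sets and the starting point can be both necessary and sufficient.

### 4.2 Characterization of the linear rates

In this subsection all the $f_i$ are affine. We first slow the simulation down.

**Lemma 4.3 (Parallel copies).** *Let $K\geq 2$ be even. Impose the halfspaces of Lemma 3.3 on each factor of $(\mathbb R^n)^K$, and start from $(x_0,\dots,x_0)$. Then Algorithms 2 and 3 satisfy $z^{2pKt}=(x_t,\dots,x_t)$, and they terminate if and only if the machine halts.*

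*Proof.* Let $y$ and $y'$ be consecutive points in the sequence of single projections in one copy. By dominance, the largest violation at $y$ exceeds $0.9\|y\|$ for both controls, and $\|y'\|<0.44\|y\|$. The normals have norm at most $2$, so all violations at $y'$ are below $0.88\|y\|$.

Every factor therefore passes from $y$ to $y'$ before any factor moves again. Since $K$ is even, the two projections of an iteration act on different factors and have orthogonal normals. Lemma 2.1(ii) completes the proof. ∎

**Corollary 4.4 (Inapproximability of the rate).** *For every $\beta<1$, there are a fixed rational system of linear inequalities with a Slater point and a computable sequence of rational starting points with the following property. From each of these points, Algorithms 2 and 3 either terminate or have rate greater than $\beta$, and it is undecidable which case occurs.*

*Proof.* Apply Lemma 4.3 to $\mathcal U$, with $K$ so large that $c_0^{1/(8K)}>\beta$. ∎

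To prescribe the rate, we control the frequency of pauses.

**Lemma 4.5 (Prescribed frequency of pauses).** *Let $\phi_{I,j}\in(0,\frac15)$ be rationals computable from $(I,j)$. There is a machine that never halts and such that, on input $I$, the number $\pi(t)$ of pauses among its first $t$ steps satisfies*

$$\liminf_{t\to\infty}\frac{\pi(t)}t=\liminf_{j\to\infty}\phi_{I,j}.$$

*Proof.* Denote the right side by $\phi$, and let $\Phi(A,B)=A/(5A+4B)$. Every rational in $(0,\frac15)$ is a value of $\Phi$ at arbitrarily large positive integers. We can thus compute strictly increasing sequences $A_j,B_j$ with $\Phi(A_j,B_j)=\phi_{I,j}$.

Take a machine $\mathcal M$ without pauses which, for $j=1,2,\dots$, raises a counter $A$ to $A_j$ and then a counter $B$ to $B_j$, and never otherwise changes them. Their values $A(s),B(s)$ after $s$ steps are nondecreasing, unbounded and at most $s$. Between consecutive pairs $(A_j,B_j)$, the function $\Phi$ first increases and then decreases. Hence $\Phi_s=\Phi(A(s),B(s))$ has lower limit $\phi$.

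A *scan* moves $A$ to an empty auxiliary counter and back, pausing after each increment of $A$, and then does the same for $B$ without pauses. It takes $5A+4B+4$ steps, of which $A$ are pauses.

The required machine works in epochs. In epoch $s$ it executes step $s$ of $\mathcal M$, computes $s!$ from $(s-1)!$ by repeated addition, and performs $s!$ scans. There are $O(s!)$ steps outside the scans, and we insert a pause after each of them.

The run is then a concatenation of scans, with pause frequency $\Phi_s+o(1)$, and two-step blocks, with frequency $\frac12>\phi$. A block of epoch $s$ has length $O(s)$, which is negligible compared with the elapsed time. Thus $\liminf\pi(t)/t\ge\phi$.

Conversely, put $\ell_s=5A(s)+4B(s)+4$. The scans of epoch $s$ take $s!\,\ell_s$ steps. All other steps up to the end of that epoch number $O(s!+(s-1)!\,\ell_s)=o(s!\,\ell_s)$. At that time $\pi(t)/t=\Phi_s+o(1)$, which gives the reverse inequality. ∎

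**Theorem 4.6 (Attainable rates).** *Fix Algorithm 2 or Algorithm 3. For a real number $\rho$, the following are equivalent.*

*(i) $\rho$ is the rate of the algorithm on some consistent finite system of rational linear inequalities, from some rational point.*

*(ii) The same holds for a system with a Slater point.*

*(iii) $\rho$ is a $\Pi_2$ number in $[0,1)$.*

*Proof.* Clearly (ii) implies (i).

Assume (i). Projections and circumcenters are found by rational linear algebra, so $(z^k)$ is a computable sequence of rational points. Put $d_k=\max_i\operatorname{dist}(z^k,C_i)$. Hoffman's bound [11] gives a constant $\Gamma$ with $\operatorname{dist}(z,C)\le\Gamma\max_i\operatorname{dist}(z,C_i)$ for all $z$. Together with Fejér monotonicity, it yields

$$d_k\le\|z^k-\bar z\|\le2\operatorname{dist}(z^k,C)\le2\Gamma d_k.$$

Hence $\rho=\limsup d_k^{1/k}$. The numbers $d_k^{1/k}$ can be computed to within $1/k$, so $\rho$ is $\Pi_2$. Hoffman's bound also supplies the error bounds under which [2, Thms. 4.10 and 4.17] give $\rho<1$.

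Now assume (iii). The value $0$ is the rate of any terminating run, so let $\rho>0$. Then $\Lambda=\log(1/\rho)$ is the lower limit of a computable sequence of rationals $\Lambda_j$.

The constants of Section 3 depend on the machine. To avoid circularity, we pass them to the machine as input. Let $I$ encode a pair of integers $(\nu,D)$ with $\nu\ge2$, and write $\gamma_i=\log(1/c_i)$, regarded as functions of $\nu$. Note that $\gamma_1>\gamma_0$. Compute a rational $\phi_{I,j}\in(0,\frac15)$ within $1/j$ of the point of $[0,\frac15]$ nearest to

$$\frac{D\Lambda_j-\gamma_0}{\gamma_1-\gamma_0}.$$

Take the machine of Lemma 4.5, adding an unused counter if necessary to make $d$ even. This fixes $p$.

Choose $\nu$ so large that (3.4) and Lemma 3.3 hold and $\gamma_0>20p\Lambda$. The interval $(\gamma_0,\frac65\gamma_0)$ is then longer than $4p\Lambda$, so it contains $2pK\Lambda$ for some positive even $K$. Put $D=2pK$. Since $\gamma_1\ge2\gamma_0$,

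$$\phi:=\frac{D\Lambda-\gamma_0}{\gamma_1-\gamma_0}\in\Big(0,\frac15\Big).$$

On input $(\nu,D)$, the lower frequency of pauses is therefore $\phi$.

Run $K$ copies as in Lemma 4.3. The system is rational and has a Slater point. Moreover,

$$\log\frac1{\|z^{Dt}\|}=\gamma_0t+(\gamma_1-\gamma_0)\pi(t)+O(1).$$

Thus $z^k\to0$. Since $\|z^k\|$ is nonincreasing,

$$\liminf_{k\to\infty}\frac1k\log\frac1{\|z^k\|}=\frac{\gamma_0+(\gamma_1-\gamma_0)\phi}{D}=\Lambda.$$

The rate is $\rho$, which proves (ii). ∎

### 4.3 Termination of Algorithm 1

With a cyclic control, the choice of constraint can no longer perform the tests. We use instead the fact that the projection onto a halfspace leaves the points of that halfspace fixed.

**Theorem 4.7 (Undecidability for the cyclic control).** *There is a fixed rational system of linear inequalities, with a Slater point, for which termination of Algorithm 1 from a given rational point is undecidable. The same holds for cyclic projections.*

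*Proof.* **Step 1: a program without branches.** Represent a configuration $(q,N)$ of $\mathcal U$ by the numbers $\zeta_j=2^{-N_j}$ and by indicators, with $s_q=1$ and $s_{q'}=0$ for $q'\ne q$. For an arc $\alpha$ leaving an instruction $q$, the indicator $\chi_\alpha$ that $\alpha$ is taken equals

$$s_q,\qquad (s_q+2\zeta_j-2)_+,\qquad\text{or}\qquad s_q-(s_q+2\zeta_j-2)_+,$$

for an increment, a zero arc or a decrement arc of counter $j$, respectively. The next configuration is given by

$$s'_{q'}=\sum_{\alpha\text{ entering }q'}\chi_\alpha,\qquad \zeta_j'=\sum_\alpha2^{-\Delta_{\alpha,j}}(\zeta_j+\chi_\alpha-1)_+.$$

Collect these data in a vector $\xi\in\mathbb R^D$, together with auxiliary coordinates that vanish at the beginning and end of each step. Let $\xi_1$ be auxiliary. A step is then a fixed composition of rational affine maps and of the *clipping* $\xi_1\mapsto\min\{\xi_1,0\}$. All intermediate values are bounded independently of the configuration.

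Let $\mathbf 1\in\mathbb R^{D+1}$ be the vector of ones. Replace $\xi$ by $y=\mathbf 1+\sum_i\xi_ig_i$, where the $g_i$ form a rational orthogonal basis of $\mathbf 1^\perp$. Take them so short that $\mathbf 1+g_1$ and all the vectors $y$ that occur lie in $Y=[\frac12,\frac32]^{D+1}$. The affine maps become linear, and clipping becomes the projection onto $\{y\mid\langle g_1,y\rangle\le0\}$.

Append the linear map $y\mapsto y-2s_h\mathbf 1$. It fixes nonhalting configurations and sends halting ones into $-Y$. After inserting identity maps, we obtain rational matrices $M_0=\mathrm{Id},M_1,\dots,M_{S-1}$, with $S\ge3$, and a set $J\subset\{1,\dots,S-2\}$. One machine step reads: for $t=0,\dots,S-1$, clip if $t\in J$, and then apply $M_t$.

**Step 2: the halfspaces.** Take indices modulo $S$, and let $c>0$ be a small rational. Choose rational matrices $V_t$, each with $D+1$ columns, such that

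$$V_t^\top V_t=\mathrm{Id},\qquad V_{t+1}^\top V_t=cM_t\quad\text{for all }t,\qquad V_t^\top V_0=c\,\mathrm{Id}\quad(2\le t\le S-2).$$

All blocks not determined by these equations or their transposes are zero. Such matrices exist because the prescribed Gram matrix is rational and equals $\mathrm{Id}+O(c)$. It therefore has a rational triangular factorization with positive pivots, and each pivot is a sum of four rational squares.

Put $G_t=V_t-cV_{t+1}M_t$. Then

$$G_t^\top V_{t+1}=0,\qquad G_t^\top G_t=G_t^\top V_t=\mathrm{Id}+O(c^2).$$

The Gram–Schmidt process without normalization gives a rational matrix $A_t=G_t(\mathrm{Id}+O(c^2))$ with orthogonal columns. For $t=0,\dots,S-1$, list the normal $V_tg_1$ if $t\in J$, and then the columns of $A_t$. Consider the corresponding homogeneous halfspaces. For small $c$, all these normals have positive inner product with $\sum_tV_t(\mathbf 1+g_1)$, so there is a Slater point.

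**Step 3: one sweep.** On the range of $V_t$, the halfspace with normal $V_tg_1$ performs the clipping. For $y\in Y$, the vector $A_t^\top V_ty=y+O(c^2)$ is positive. The halfspaces of $A_t$ therefore remove the first term of the orthogonal decomposition

$$V_ty=G_ty+cV_{t+1}M_ty.$$

Hence one sweep takes $V_0y$ to $c^SV_0y'$, where $y'$ is the output of the program.

If the new configuration is not halting, then $y'\in Y$, and $V_0y'$ violates the constraints of $A_0$. If it is halting, then $y'\in-Y$, and

$$A_0^\top V_0y'=y'+O(c^2),\qquad A_t^\top V_0y'=cy'+O(c^2)\ \ (1\le t\le S-2),\qquad A_{S-1}^\top V_0y'=0.$$

Also $\langle V_tg_1,V_0y'\rangle=c\langle g_1,y'\rangle=0$ for $t\in J$. So $V_0y'$ is feasible when $c$ is small. Cyclic projections thus terminate exactly when $\mathcal U$ halts.

Finally, insert after each halfspace a rational halfspace containing a fixed ball about $0$ that contains $V_0Y$. The iterates stay in this ball. By (2.1), each iteration of Algorithm 1 is the projection onto the original halfspace in its pair. Projections are idempotent, so Algorithm 1 reproduces the cyclic projection sequence, up to repetitions. ∎

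## 5 Concluding remarks

Slater's condition and smooth boundaries guarantee that s-cCRM with the most violated constraint control converges linearly. They do not make its exact rate computable, even for halfspaces or balls in $\mathbb R^7$. These results concern the behavior of the iteration. They do not make the feasibility problem itself harder, and they are compatible with upper bounds on the rate and with modified methods that force termination.

The construction leaves three questions open. We do not know the least dimension in which Theorem 4.1 holds. Its normals are linearly dependent, and the case of independent normals may behave differently. Finally, we have treated a given starting point, and have not determined whether superlinear convergence from *every* starting point is decidable.
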